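# A Short Proof of the Risk Bounds for In-context Task Retrieval and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) can retrieve a pretrained task or learn a new one. For linear regression with a Gaussian mixture prior, *A Theoretical Analysis of In-context Task Retrieval and Learning* states that the Bayes-optimal predictor has a U-shaped retrieval risk bound and a quadratically decaying learning risk. We give a short, self-contained proof of both results, with the same or smaller explicit constants. Both risks are controlled by one quadratic form evaluated in finitely many directions, and in each direction this form is controlled by two chi-squared variables. No eigenvalue concentration is needed. We also show that the explicit range of sample sizes given in the original proof of the U-shaped bound is too large, and we supply a valid one.

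## 1 Introduction

A pretrained language model can use in-context samples to recognize a task it already knows or to learn an unfamiliar one (Brown et al., 2020; Pan et al., 2023). The paper named in the abstract, cited below as [TRL], captures both modes with a Gaussian mixture prior over regression tasks. Its main result, Theorem 4, bounds the retrieval risk by a quantity that first falls and then rises with the number $k$ of samples. Its Theorem 3 bounds the learning risk.

The original proof confines the whole spectrum of a noncentered sample covariance matrix to an interval. It then splits the risk into three terms, evaluates a tilted Gaussian integral over the query, and expands each term in two regimes.

We ask for less information about the samples. The mixture weights involve only $M$ values of a quadratic form, one per component. By Cauchy–Schwarz, bounding the prediction error requires one more value, at the query. A single projection reduces each value to a scalar problem.

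Our contributions are these:

- We derive both theorems from one elementary lemma (Lemma 2) and scalar Gaussian estimates. No lemma of [TRL] and no random matrix theorem is used.
- We obtain the large-$k$ retrieval bound from the triangle inequality, without analyzing the mixture weights. This also identifies the limit of the risk.
- We correct the region for the U-shaped bound. Theorem 4 of [TRL] asserts that a region exists, and its proof lists explicit conditions. We give a counterexample under those conditions and prove the bound once a lower bound on $k$ is added.

## 2 Related Work

**Risk Bounds for the Two Modes** The model, the theorems, and the terms *component re-weighting* and *component shifting* are due to [TRL]. We keep three devices from its proof: Jensen's inequality over components, the deviation scale $k^{-1/4}$, and the common denominator in Eq. 9. Lin & Lee (2024) study the same model and call the eventual rise of the risk *bounded efficacy*. Our comparisons and counterexample refer to the text of [TRL].

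**ICL as Bayesian Inference** The Bayesian view goes back to Xie et al. (2022), and Raventós et al. (2023) study it for linear regression. Wakayama & Suzuki (2025) prove exponential concentration of the posterior over task types. Like ours, their bound pays one tail probability per competing component. They assume bounded task functions and prompts drawn from a component of the prior, so their theorem does not cover the present setting.

**Gaussian Quadratic Forms** Lemma 2 adapts the classical fact that a quadratic form of an inverse Wishart matrix in a fixed direction is a scaled inverse chi-squared variable (Muirhead, 1982, Sec. 3.2). Lemma 1 is the usual marginal likelihood computation (Rasmussen & Williams, 2006, Ch. 2). The tails in Lemma 6 are standard Chernoff bounds (cf. Laurent & Massart, 2000). We prove all three. Our contribution is to show that they suffice.

## 3 Data Generative Models and the Optimal Predictor

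### 3.1 Pretraining Data and In-context Samples

**Assumption 1** (Pretraining). *A component $\beta\in\{1,\dots,M\}$, $M\ge2$, is chosen with probability $\pi_\beta>0$. Then $\mu\sim\mathcal N(\mu_\beta,\sigma_\mu^2I_d)$ and $w\sim\mathcal N(w_\beta,\sigma_w^2I_d)$ are drawn independently. Given $(\mu,w)$, samples are i.i.d. with $x_i\sim\mathcal N(\mu,\sigma_x^2I_d)$ and $y_i\mid x_i\sim\mathcal N(\langle w,x_i\rangle,\sigma_y^2)$. All $\mu_\beta,w_\beta$ are unit vectors, and all ratios $\pi_\beta/\pi_\alpha$ are at most $r$.*

**Assumption 2** (Test time). *The inputs $x_1,\dots,x_{k+1}$ are i.i.d. $\mathcal N(\mu^*,\tau^2I_d)$ and $y_i=\langle w^*,x_i\rangle$, where $\mu^*,w^*$ are unit vectors.*

Our $\tau$ is the $\tau_x$ of [TRL].

### 3.2 Bayes-optimal Predictor and Notation

The predictor $\mathcal F^*$ minimizing the squared pretraining loss is the conditional mean of $y_{k+1}$ given $x_1,y_1,\dots,x_k,y_k,x_{k+1}$ under Assumption 1. As in [TRL], we use its continuous version.

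Write $x=x_{k+1}$ for the query, $\bar x$ for the mean of all $k+1$ inputs, and $X$ for the $k\times d$ matrix with rows $x_1^\top,\dots,x_k^\top$. Set

$$\delta_\mu=\frac{\sigma_\mu^2}{\sigma_x^2},\qquad \delta_w=\frac{\sigma_w^2}{\sigma_y^2},\qquad v_\beta=w_\beta-w^*,\qquad A=(I+\delta_wX^\top X)^{-1},\qquad B=I-A.$$

Then $\|v_\beta\|\le2$, both $A$ and $B$ lie between $0$ and $I$, and $B\preceq\delta_wX^\top X$. At test time, for every fixed $v$,

$$m:=\mathbb E\|x\|^2=1+d\tau^2,\qquad \mathbb E\|Xv\|^2\le k(1+\tau^2)\|v\|^2. \tag{1}$$

Except in Appendix C.2, $O(\cdot)$ refers to $k\to\infty$ with the model fixed.

## 4 Analysis of the Posterior

### 4.1 Prediction

**Lemma 1.** *On a test prompt, $\mathcal F^*=\sum_\beta\tilde\pi_\beta\langle\tilde w_\beta,x\rangle$, where*

$$\tilde w_\beta=w_\beta-Bv_\beta=w^*+Av_\beta=Aw_\beta+Bw^*.$$

*With $\Delta_\beta=\|\bar x-\mu_\beta\|^2-\|\bar x-\mu_\alpha\|^2=2\langle\bar x,\mu_\alpha-\mu_\beta\rangle$, the posterior weights of any two components satisfy*

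$$\log\frac{\tilde\pi_\alpha}{\tilde\pi_\beta}=\log\frac{\pi_\alpha}{\pi_\beta}+\frac{\Delta_\beta}{2\sigma_x^2\left(\delta_\mu+\frac1{k+1}\right)}+\frac{v_\beta^\top Bv_\beta-v_\alpha^\top Bv_\alpha}{2\sigma_w^2}. \tag{2}$$

The proof is in Appendix A. The move from $w_\beta$ to $\tilde w_\beta$ is component shifting, and Eq. 2 describes component re-weighting.

### 4.2 Shifting and Re-weighting in One Direction

The next lemma controls both effects.

**Lemma 2.** *Let $k>d$ and fix $v=\|v\|e$, where $e$ is a unit vector. There are random variables $h_v$ and $Z_v\sim\chi^2_{k-d}$ such that*

$$v^\top Av=\frac{\|v\|^2}{1+\delta_wh_v},\qquad v^\top Bv=\frac{\delta_wh_v\|v\|^2}{1+\delta_wh_v},\qquad \tau^2Z_v\le h_v\le\|Xe\|^2.$$

*Proof.* Define $h_v$ by $1+\delta_wh_v=1/(e^\top Ae)$. This gives both identities. Cauchy–Schwarz gives $\langle z,e\rangle^2\le(z^\top A^{-1}z)(e^\top Ae)$, with equality for $z$ parallel to $Ae$. Hence

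$$1+\delta_wh_v=\min_{\langle z,e\rangle=1}\left(\|z\|^2+\delta_w\|Xz\|^2\right). \tag{3}$$

Taking $z=e$ proves the upper bound.

For the lower bound, put $X'=X(I-ee^\top)$. The columns of $X'$ and the all-ones vector $\mathbf 1$ span at most $d$ dimensions. So we can choose, as a function of $X'$, a $(k-d)\times k$ matrix $Q$ with orthonormal rows such that $QX'=0$ and $Q\mathbf 1=0$.

The vector $Xe\sim\mathcal N(\langle\mu^*,e\rangle\mathbf 1,\tau^2I_k)$ is independent of $X'$, so $Z_v=\|QXe\|^2/\tau^2$ has law $\chi^2_{k-d}$. Every $z$ in Eq. 3 satisfies $\|z\|\ge1$ and $\|Xz\|^2\ge\|QXz\|^2=\tau^2Z_v$. $\square$

## 5 Risk Bounds for the Two Modes

### 5.1 Definitions and Target Bounds

The risks of learning $w^*$ and of retrieving component $\alpha$ are

$$R_k^L=\mathbb E(\mathcal F^*-\langle w^*,x\rangle)^2,\qquad R_k^R=\mathbb E(\mathcal F^*-\langle w_\alpha,x\rangle)^2.$$

**Assumption 3** (Retrieval margins). *There are $d_\mu,d_w,u_w>0$ such that, for all $\beta\ne\alpha$,*

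$$D_\beta:=\|\mu_\beta-\mu^*\|^2-\|\mu_\alpha-\mu^*\|^2\ge d_\mu^2,\qquad \|v_\beta\|^2-\|v_\alpha\|^2\ge d_w^2,$$

$$\tau^2\|v_\beta\|^2-(1+\tau^2)\|v_\alpha\|^2\ge\tau^2u_w^2.$$

Put $D=\min_{\beta\ne\alpha}D_\beta$ and $\kappa=\frac{d_\mu^2}{8\sigma_x^2}+\frac{u_w^2\tau^2}{8\sigma_y^2}$. Theorem 4 of [TRL] makes two claims. First, for arbitrarily small $\delta>0$,

$$R_k^R<16rMC_{k=0}\,e^{-\frac{d_\mu^2}{2\sigma_\mu^2}-\frac{d_w^2}{2\sigma_w^2}}\left(1+\frac{2\tau\sqrt d\,k^{\delta/2-3/4}}{\sigma_\mu^2}\right)+4m+O(k^{-1}). \tag{4}$$

Second, for sufficiently small $\delta_\mu,\delta_w$, there is a region of $k$ on which

$$R_k^R<16rMC_{k=0}\,e^{-\kappa k}+16m\left((1+\tau^2)^2\delta_w^2k^2+3e^{-\sqrt k/8}\right). \tag{5}$$

The constant is Eq. 17 of [TRL], maximized over the competing components:

$$C_{k=0}=\max_{\beta\ne\alpha}\,2\left(m+\frac{\tau^4\|b_\beta\|^2}{\rho^2}\right)\exp\left(\frac{\tau^2\|b_\beta\|^2}{2\rho^2}-\frac{D_\beta}{\rho}\right),$$

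where $b_\beta=2(\mu_\beta-\mu_\alpha)$ and $\rho=2\sigma_x^2(1+(k+1)\delta_\mu)$. Our proof needs only $C_{k=0}\ge2me^{-D/(2\sigma_x^2)}$, which holds whether or not $\rho$ is evaluated at $k=0$.

### 5.2 Risk Bounds

**Theorem 3** (Task learning). *Under Assumptions 1 and 2,*

$$R_k^L\le\frac{4m}{\tau^4\delta_w^2k^2}+O(k^{-5/2}).$$

This implies Theorem 3 of [TRL], whose remainder is $O(k^{\delta-5/2})$. The proof is in Appendix B.2.

For the next theorem, set

$$t=k^{-1/4},\qquad\gamma=\sqrt{d/k},\qquad L=\tau^2\left(1-\gamma-\tfrac{3t}8\right)_+^2,\qquad U=\left(\sqrt{1+\tau^2}+\tfrac{\tau t}2\right)^2.$$

**Theorem 4** (Task retrieval). *Let Assumptions 1–3 hold.*

*(a) $R_k^R=\langle\mu^*,v_\alpha\rangle^2+\tau^2\|v_\alpha\|^2+O(k^{-1})$. In particular, Eq. 4 holds.*

*(b) Suppose that*

- *(R1) $k\le\min\{1/\delta_\mu,\ 1/(\delta_w\tau^2)\}$;*
- *(R2) $\sqrt k\ge64\max\{\tau^2/d_\mu^4,\ \log M\}$;*
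- *(R3) $L\|v_\beta\|^2-U\|v_\alpha\|^2>\tau^2u_w^2/2$ for all $\beta\ne\alpha$.*

*Then*

$$R_k^R\le\tfrac92rMC_{k=0}\,e^{-\kappa k}+m\|v_\alpha\|^2\min\{1,\,3(1+\tau^2)^2\delta_w^2k^2\}+36me^{-\sqrt k/8}.$$

*In particular, Eq. 5 holds.*

The proof is in Appendix B.3. Since $L\to\tau^2$ and $U\to1+\tau^2$, conditions (R2) and (R3) hold for all $k$ beyond a threshold that does not depend on $\sigma_\mu,\sigma_w,\sigma_x,\sigma_y$. The region therefore contains an arbitrarily long interval when $\delta_\mu,\delta_w$ are small. Thus Theorem 4 proves both claims of [TRL].

If $w^*\ne w_\alpha$, the risk itself rises. Part (b) makes it arbitrarily small when we take $k$ large and then $\sigma_\mu,\sigma_w$ small. By part (a), it later approaches a positive limit that is independent of $\sigma_\mu,\sigma_w$.

### 5.3 The Region of the U-shaped Bound

Appendix G.3 of [TRL] lists (R1) together with

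$$8\tau\gamma\sqrt{1+t}<d_\mu^2,\qquad L_0\|v_\beta\|^2-U_0\|v_\alpha\|^2>\frac{\tau^2u_w^2}2\quad(\beta\ne\alpha),\qquad U_0<2(1+\tau^2), \tag{6}$$

where

$$L_0=\tau^2(1-\tfrac t2-\gamma)^2-2\tau\gamma\sqrt{1+t},\qquad U_0=1+\tau^2(1+\tfrac t2+\gamma)^2+2\tau\gamma\sqrt{1+t}.$$

**Proposition 5.** *(a) Eq. 6 implies (R3). Hence Theorem 4(b) covers every $k$ in the original region that satisfies (R2).*

*(b) There are instances with $d=M=2$, $\sqrt k=\tau^2/d_\mu^4$, and arbitrarily small $\delta_\mu,\delta_w$ in which (R1) and Eq. 6 hold but Eq. 5 fails.*

The proof is in Appendix C, and neither theorem depends on it. The failure comes from the norm tail bound in Sec. G.1.3 of [TRL], which treats a chi-squared variable with $d$ degrees of freedom as if it had $k$.

Part (b) shows that the first requirement in (R2) cannot be dropped, and that its constant 64 cannot be lowered to 1. The requirement involving $M$ pays for a union bound. Appendix C.3 gives a variant without it.

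## 6 Conclusion

A two-sided estimate in one fixed direction yields both the learning bound and the U-shaped retrieval bound. The large-$k$ retrieval bound is a consequence of the learning bound.

Three limitations remain: (i) the argument uses isotropic Gaussian inputs and noiseless demonstration labels, as [TRL] does; (ii) the constant in (R2) is not optimized; and (iii) the results concern the Bayes-optimal predictor rather than a trained Transformer.

## References

[TRL] *A Theoretical Analysis of In-context Task Retrieval and Learning.* Anonymous manuscript.

T. Brown et al. Language models are few-shot learners. *NeurIPS*, 2020.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5), 2000.

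Z. Lin and K. Lee. Dual operating modes of in-context learning. *ICML*, PMLR 235:30135–30188, 2024.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory.* Wiley, 1982.

J. Pan, T. Gao, H. Chen, and D. Chen. What in-context learning "learns" in-context: Disentangling task recognition and task learning. *Findings of ACL*, 2023.

C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning.* MIT Press, 2006.

A. Raventós, M. Paul, F. Chen, and S. Ganguli. Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. *NeurIPS*, 2023.

T. Wakayama and T. Suzuki. In-context learning is provably Bayesian inference: A generalization theory for meta-learning. arXiv:2510.10981, 2025.

S. M. Xie, A. Raghunathan, P. Liang, and T. Ma. An explanation of in-context learning as implicit Bayesian inference. *ICLR*, 2022.

## A Derivation of the Prediction

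*Proof of Lemma 1.* Work under Assumption 1, conditionally on component $\beta$. Then

$$\bar x\sim\mathcal N\left(\mu_\beta,\ \sigma_x^2\left(\delta_\mu+\tfrac1{k+1}\right)I\right).$$

The residuals $x_i-\bar x$ are independent of $\bar x$, and their joint law does not involve $\beta$.

The vector $w$ is independent of the inputs. Given the inputs, the label vector is therefore $y\sim\mathcal N(Xw_\beta,\sigma_y^2K)$, where $K=I+\delta_wXX^\top$. Gaussian conditioning gives

$$\mathbb E[w\mid\text{prompt},\beta]=w_\beta+\delta_wX^\top K^{-1}(y-Xw_\beta).$$

On a test prompt, $y-Xw_\beta=-Xv_\beta$. Also $KX=XA^{-1}$, so $\delta_wX^\top K^{-1}X=\delta_wX^\top XA=B$. The conditional mean is thus $w_\beta-Bv_\beta$. The density of $y$ is $\exp(-v_\beta^\top Bv_\beta/(2\sigma_w^2))$ times a factor independent of $\beta$. Multiplying by $\pi_\beta$ and the density of $\bar x$ gives Eq. 2. $\square$

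## B Proofs for the Two Modes

### B.1 Scalar Tools

**Lemma 6.** *(a) Every Gaussian vector $\xi$, of any mean, satisfies $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2$.*

*(b) If $g\sim\mathcal N(\nu,I_n)$, $a\ge(\mathbb E\|g\|^2)^{1/2}$, and $s>0$, then $P(\|g\|\ge a+s)\le e^{-s^2/2}$.*

*(c) If $Z\sim\chi_n^2$ and $0<s<\sqrt n$, then $P(\sqrt Z\le\sqrt n-s)\le e^{-s^2}$.*

*Proof.* (a) A $\mathcal N(b,c^2)$ variable has fourth moment $b^4+6b^2c^2+3c^4\le3(b^2+c^2)^2$. Apply the triangle inequality in $L^2$ to $\sum_i\xi_i^2$.

For the tails, use $\mathbb Ee^{\lambda\|g\|^2}=\theta^{n/2}e^{\lambda\theta\|\nu\|^2}$, where $\theta=1/(1-2\lambda)>0$.

(b) Since $\log\theta\le\theta-1=2\lambda\theta$, this expectation is at most $e^{\lambda\theta a^2}$ for $\lambda\ge0$. With $\theta=1+s/a$, Markov's inequality gives the exponent $\lambda\theta a^2-\lambda(a+s)^2=-s^2/2$.

(c) Take $\nu=0$ and $\theta=(1-s/\sqrt n)^2$, so that $\lambda<0$. Markov's inequality gives the bound $(\theta e^{1-\theta})^{n/2}$. This is at most $e^{-s^2}$ because $\log(1-z)\le-z-z^2/2$ on $[0,1)$. $\square$

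### B.2 Task Learning

*Proof of Theorem 3.* Condition on $x$, which is independent of $X$. Let $v$ range over $v_1,\dots,v_M,x$, and put $Y_v=(k/Z_v)^2$. Lemma 1, Cauchy–Schwarz, and Lemma 2 give

$$(\mathcal F^*-\langle w^*,x\rangle)^2\le\max_\beta\,(v_\beta^\top Av_\beta)(x^\top Ax)\le\frac{4\|x\|^2}{\tau^4\delta_w^2k^2}\max_vY_v.$$

For $k>d+2p$, the chi-squared density gives $\mathbb EZ_v^{-p}=\prod_{j=1}^p(k-d-2j)^{-1}$. Taking $p=2,4$ shows that $\mathbb EY_v$ and $\mathbb EY_v^2$ are both $1+O(1/k)$. Hence, uniformly in $x$,

$$\mathbb E\max_vY_v\le1+\Big(\sum_v\mathbb E(Y_v-1)^2\Big)^{1/2}=1+O(k^{-1/2}).$$

Averaging over $x$ completes the proof. $\square$

### B.3 Task Retrieval

*Proof of Theorem 4(a).* The two prediction targets differ by $\langle v_\alpha,x\rangle$. The triangle inequality in $L^2$ and Theorem 3 give

$$\left|\sqrt{R_k^R}-\sqrt{\mathbb E\langle v_\alpha,x\rangle^2}\right|\le\sqrt{R_k^L}=O(1/k).$$

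Moreover, $\mathbb E\langle v_\alpha,x\rangle^2=\langle\mu^*,v_\alpha\rangle^2+\tau^2\|v_\alpha\|^2\le4m$. Eq. 4 follows because its first term is positive. $\square$

*Proof of Theorem 4(b).* Condition (R3) forces $L>0$, so $k>d$. Condition (R2) gives $k\ge20$ and $M\le e^{\sqrt k/64}$.

By Lemma 1, $\tilde w_\alpha-w_\alpha=-Bv_\alpha$ and $\|\tilde w_\beta-w_\alpha\|\le3$ for every $\beta$. Jensen's inequality therefore gives

$$R_k^R\le\mathbb E(v_\alpha^\top Bx)^2+9\,\mathbb E\left[(1-\tilde\pi_\alpha)\|x\|^2\right]. \tag{7}$$

**Component shifting.** For fixed $v$,

$$(v^\top Bx)^2\le(v^\top Bv)(x^\top Bx)\le\min\{\|v\|^2\|x\|^2,\ \delta_w^2\|Xv\|^2\|Xx\|^2\}.$$

Average over $X$ using Cauchy–Schwarz, Lemma 6(a), and Eq. 1, and then average over $x$:

$$\mathbb E(v^\top Bx)^2\le m\|v\|^2\min\{1,\ 3(1+\tau^2)^2\delta_w^2k^2\}. \tag{8}$$

**Component re-weighting.** Consider three events.

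- $G_1$: $\Delta_\beta\ge3D/5$ for all $\beta\ne\alpha$. Each $\Delta_\beta$ is Gaussian with mean $D_\beta\ge D$ and variance at most $16\tau^2/k$. By the Gaussian tail bound and (R2), $P(G_1^c)\le Me^{-kD^2/(200\tau^2)}\le e^{-\sqrt k/4}$.
- $G_2$: $h_{v_\beta}\ge kL$ for all $\beta\ne\alpha$. Since $\sqrt{kL}/\tau\le\sqrt{k-d}-\frac38k^{1/4}$, Lemmas 2 and 6(c) give $P(G_2^c)\le Me^{-9\sqrt k/64}\le e^{-\sqrt k/8}$.
- $G_3$: $h_{v_\alpha}\le kU$. Since $\sqrt{kU}/\tau=\sqrt{k(1+\tau^2)}/\tau+\frac12k^{1/4}$, Lemma 2 and Lemma 6(b) with $g=Xe/\tau$ give $P(G_3^c)\le e^{-\sqrt k/8}$.

On $G=G_1\cap G_2\cap G_3$, use Lemma 2, then $L\le\tau^2\le U$, and then (R1) and (R3):

$$\begin{aligned}
v_\beta^\top Bv_\beta-v_\alpha^\top Bv_\alpha
&\ge\frac{k\delta_wL\|v_\beta\|^2}{1+k\delta_wL}-\frac{k\delta_wU\|v_\alpha\|^2}{1+k\delta_wU}\\
&\ge\frac{k\delta_w\left(L\|v_\beta\|^2-U\|v_\alpha\|^2\right)}{1+k\delta_w\tau^2}\ \ge\ \frac{k\delta_w\tau^2u_w^2}4.
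\end{aligned} \tag{9}$$

Also $\delta_\mu+\frac1{k+1}\le\frac2k$ by (R1). So on $G$, Eq. 2 and $k\ge20$ give

$$\log\frac{r\tilde\pi_\alpha}{\tilde\pi_\beta}\ge\frac{3kD}{20\sigma_x^2}+\frac{k\tau^2u_w^2}{8\sigma_y^2}\ge\kappa k+\frac D{2\sigma_x^2}.$$

Summing the resulting bounds on $\tilde\pi_\beta$ over $\beta\ne\alpha$ yields

$$\mathbb E\left[(1-\tilde\pi_\alpha)\|x\|^2\,1_G\right]\le rMm\,e^{-D/(2\sigma_x^2)}e^{-\kappa k}\le\tfrac12rMC_{k=0}\,e^{-\kappa k}. \tag{10}$$

The events $G_2,G_3$ are independent of $x$. For $G_1$, use Cauchy–Schwarz and Lemma 6(a). Then

$$\mathbb E\left[\|x\|^2\,1_{G^c}\right]\le m\left(\sqrt{3P(G_1^c)}+P(G_2^c)+P(G_3^c)\right)\le4me^{-\sqrt k/8}. \tag{11}$$

Substituting Eqs. 8, 10, and 11 into Eq. 7 proves the bound. Eq. 5 follows from $\|v_\alpha\|^2\le4$. $\square$

**Remark** (Uninformative labels). Lemma 5 of [TRL] concerns two antipodal components and $w^*=0$. Our proofs use only $\|w^*\|\le1$, and in this case the last term of Eq. 2 vanishes. So part (a) is unchanged, and part (b) holds with $u_w=0$ under (R1) and (R2), using $G_1$ alone. This proves that lemma as well.

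## C Comparison of Regions

### C.1 Proof of Proposition 5(a)

Eq. 6 forces $L_0>0$. Put $z=1-\gamma-t/2$. If $z<0$, then $|z|<\gamma$, so $L_0>0$ implies $\tau\gamma>2$. Since $\gamma+t/2>1$, this gives $U_0>5+4\tau^2$, contradicting Eq. 6. Thus $0\le z\le1$, and

$$L=\tau^2(z+t/8)^2\ge(1+t/4)\tau^2z^2\ge(1+t/4)L_0.$$

The inequality $\tau\sqrt{1+\tau^2}\le\tau^2+(1+\tau^2)/4$ gives

$$U\le1+\tau^2(1+t/2)^2+t(1+\tau^2)/4\le(1+t/4)U_0.$$

Now (R3) follows from the middle condition in Eq. 6. $\square$

### C.2 Proof of Proposition 5(b)

For each large $k$, take $d=M=r=2$, equal prior weights, $\tau=\sigma_x=1$, $\sigma_y^2=8k$, and any positive $\delta_\mu,\delta_w\le e^{-k}$. Let

$$\mu_\alpha=-\mu_\beta=(1,0),\qquad\mu^*=\left(t/4,\sqrt{1-t^2/16}\right),\qquad w^*=w_\alpha=-w_\beta=(0,1).$$

Assumption 3 holds with $d_\mu^2=t$ and $d_w^2=u_w^2=4$. Condition (R1) holds. Eq. 6 holds for large $k$ because $\gamma/t\to0$, $L_0\to1$, and $U_0\to2$.

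Let $F$ be the event that $\Delta_\beta\le0$ and $\|Xw^*\|^2\le4k$. These two conditions involve different coordinates, so they are independent. The second has probability at least $1/2$ by Eq. 1 and Markov's inequality. With $\Phi$ the standard normal distribution function,

$$P(F)\ge\tfrac12\Phi\left(-t\sqrt{k+1}/4\right)=e^{-(1+o(1))\sqrt k/32}.$$

On $F$, Eq. 2 and $B\preceq\delta_wX^\top X$ give $\log(\tilde\pi_\alpha/\tilde\pi_\beta)\le2\|Xw^*\|^2/\sigma_y^2\le1$. Hence $\tilde\pi_\beta\ge1/4$ on $F$.

The retrieval error equals $\tilde\pi_\beta(v_\beta^\top x-v_\beta^\top Bx)$. The variable $v_\beta^\top x$ is independent of $F$ and has second moment at least 4. By the triangle inequality and Eq. 8,

$$\sqrt{R_k^R}\ge\tfrac12\sqrt{P(F)}-O(ke^{-k}),\qquad\text{so}\qquad R_k^R\ge e^{-(1+o(1))\sqrt k/32}.$$

On the other hand, $C_{k=0}\le14e^2$ and $\kappa k\ge k^{3/4}/8$. The right side of Eq. 5 is therefore $(144+o(1))e^{-\sqrt k/8}$, which is smaller than $R_k^R$ for large $k$. $\square$

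### C.3 A Region Independent of $M$

This optional variant is the only place where we use a random matrix theorem. For an $n\times d$ standard Gaussian matrix with $n\ge d$, and $s>0$, the least singular value is below $\sqrt n-\sqrt d-s$ with probability at most $e^{-s^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

Theorem 4(b) remains true if (R2) is replaced by $k\ge20$ and $10\tau(\gamma+t)\le d_\mu^2$, and $L$ is replaced by $\tau^2(\sqrt{1-1/k}-\gamma-t/2)_+^2$. Only the two union bounds change.

For $G_1$, we have $|\Delta_\beta-D_\beta|\le4\|\bar x-\mu^*\|$. By Lemma 6(b), $\|\bar x-\mu^*\|\le\tau(\gamma+t)\le D/10$ outside an event of probability at most $e^{-\sqrt k/2}$.

For $G_2$, Eq. 3 shows that every $\sqrt{h_v}$ is at least the least singular value of $X$. Projecting the columns of $X/\tau$ onto $\mathbf 1^\perp$ produces a standard Gaussian $(k-1)\times d$ matrix. The quoted bound with $s=k^{1/4}/2$ then gives $P(G_2^c)\le e^{-\sqrt k/8}$.
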